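# DOUBLY EXPONENTIAL CONVERGENCE FOR MATRIX BALANCING, INDEPENDENT OF THE SPECTRAL GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a nonnegative matrix with $n$ columns can be diagonally scaled to have prescribed row and column sums. We find the scaling with a modified Newton method that solves one symmetric diagonally dominant system per step and uses no box constraint, line search or parameter. Let $\kappa$ be the ratio of the largest to the smallest correction that the initial column factors require. We prove, for exact arithmetic and exact linear solves, that the iterates stay positive and that the relative residual after $k$ steps is at most $2\kappa(2\ln\kappa/k)^k$. We also prove that it falls below $\varepsilon$ within $O(\log n\,(\log(n\kappa)+\log\log(1/\varepsilon)))$ steps. Neither bound involves the singular values of the scaled matrix. With a combinatorial initial guess, any square nonnegative matrix with support can be balanced to residual $\varepsilon$ in $\mathrm{poly}(n)\log\log(1/\varepsilon)$ operations on real numbers, whatever its entries.

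**Key words.** Matrix balancing, Sinkhorn–Knopp algorithm, Newton's method, M-matrix, maximum principle.

**AMS subject classifications.** 15B48, 15B51, 65F35, 65H10.

## 1. Introduction.

Rescaling a table of nonnegative numbers to match given totals is an old problem, with uses in statistics, preconditioning and optimal transport [12]. Given $A\in\mathbb R^{m\times n}$, $A\ge0$, and positive vectors $r$ and $c$ with equal sums, we want positive diagonal matrices $D_1$ and $D_2$ such that $P=D_1AD_2$ has row sums $r$ and column sums $c$. Balancing is the case $r=c=e$, the vector of ones. The standard method is the Sinkhorn–Knopp algorithm (SK) [20]. For balancing, its asymptotic rate is $1-\gamma$, where $\gamma=1-\sigma_2(P)^2$ is the spectral gap [13].

Knight and Ruiz [14] proposed an inexact Newton method, aiming for quadratic convergence that is unaffected by this spectrum. The method performs well in their experiments. However, it needs a box constraint to keep its iterates positive, they leave convergence from a distant start open, and the standard local estimates for Newton's method involve $1/\gamma$. The purpose of this paper is to give a Newton method that provably has the properties they sought.

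Our method linearises the fixed point equation of SK and replaces one diagonal term by its absolute value. Assume that an exact scaling exists and that the linear systems are solved exactly. Let $\kappa$ be the ratio of the largest to the smallest correction needed by the initial column factors, and let $\mathrm{res}$ be the relative 1-norm error in the column sums, the row sums being exact. In §4 we show that, from every positive start,

$$\mathrm{res}(x^{(k)})\le 2\kappa\,\min\left\{\kappa\,2^{-k},\ \left(\frac{2\ln\kappa}{k}\right)^k\right\}. \tag{1.1}$$

This global superlinear rate depends on neither the dimension nor the gap, and a version of it holds for inexact solves.

Our main result, in §5, is that the same iteration reaches $\mathrm{res}\le\varepsilon$ within

$$O\big(\log n\,(\log(n\kappa)+\log\log(1/\varepsilon))\big) \tag{1.2}$$

steps. For example, if $\kappa$ is polynomial in $n$ then $O(\log^2n)$ linear solves give a residual of $2^{-n}$. This holds however close $P$ is to a decomposable matrix, and a bound on $\kappa$ places no lower bound on $\gamma$. In §6 we remove $\kappa$ from the operation count for balancing by choosing the initial iterate combinatorially.

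The earlier global bounds known to us either grow at least linearly in $\log(1/\varepsilon)$ or depend on a quantity such as $\gamma$. He [10] shows that SK balances a matrix in $O((\log\kappa+\log(n/\varepsilon))/\gamma)$ iterations. Cohen, Mądry, Tsipras and Vladu [5], and independently Allen-Zhu, Li, Oliveira and Wigderson [1], remove $\gamma$ by solving a box-constrained quadratic programme at each step. Their step counts contain the product $\log\kappa\,\log(1/\varepsilon)$, which (1.1) replaces by a sum. For counts independent of the entries, Linial, Samorodnitsky and Wigderson [15] need $O(n^5\log(n/\varepsilon))$ iterations, and Dadush and Ramachandran [7] reduce this to $O(n^3\log(n/\varepsilon))$.

Fürer [9] proves that a scaling iteration converges quadratically in the limit. Liu, Sidford and Tu [16] obtain a $\log\log(1/\varepsilon)$ term for the different problem of scaling a symmetric M-matrix, after a phase whose length depends on its spectral condition number. Our improvements concern the number of linear solves and the dependence on accuracy. At moderate accuracy we do not improve on the sequential running time of convex flow algorithms [4].

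## 2. A modified Newton method.

Products, quotients, absolute values and inequalities of vectors are componentwise. We write $z_+=\max(z,0)$ and $\mathcal D(z)=\mathrm{diag}(z)$. Logarithms written $\log$ are to base 2.

We call $A$ *scalable* if its bipartite graph is connected and an exact scaling $P$ exists. For balancing this means that $A$ is fully indecomposable. Connectivity costs nothing, since the components of a disconnected problem can be treated separately.

For $x>0$ define

$$B=\mathcal D(r/Ax)\,A\,\mathcal D(x),\qquad v=B^Te,\qquad \rho=c/v-e,\qquad q=v^2/c,$$

$$K=B^T\mathcal D(r)^{-1}B,\qquad L=\mathcal D(v)-K.$$

We write $v(x)$ and $\rho(x)$ when the argument matters. The matrix $B$ has row sums $r$ and column sums $v$. The matrix $K$ is symmetric, nonnegative and irreducible, and $Ke=v$, so $L$ is the Laplacian of a connected weighted graph. We will often use

$$v=q(e+\rho),\qquad c=q(e+\rho)^2. \tag{2.1}$$

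Fix $x^*>0$ with $v(x^*)=c$; it is unique up to a scalar. Let $K^*$ and $L^*$ be the matrices at $x^*$, and put

$$w=x/x^*,\qquad \kappa(x)=\frac{\max w}{\min w},\qquad \mathrm{res}(x)=\frac{\|v-c\|_1}{\|c\|_1}.$$

We reserve $\kappa$ for $\kappa(x^{(0)})$. Since $B_{ij}=P_{ij}w_jr_i/(Pw)_i$ and $e^Tv=e^Tc$, we have

$$P/\kappa(x)\le B\le\kappa(x)P,\qquad \|v-c\|_1=2\|(c-v)_+\|_1\le2c^T\rho_+. \tag{2.2}$$

One sweep of SK is the order-preserving map

$$T(x)=c/A^T(r/Ax)=x(e+\rho).$$

Newton's method for $x=T(x)$, with the new iterate written as $x(e+d)$, gives

$$\big(L-\mathcal D(q\rho)\big)d=q\rho.$$

This is of no use as it stands: $T$ is homogeneous, so $d=-e$ is a solution. We replace $-\rho$ on the left by $|\rho|$, and our iteration is

$$\big(L+\mathcal D(q|\rho|)\big)d=q\rho,\qquad x^{(k+1)}=x^{(k)}(e+d), \tag{2.3}$$

with all coefficients evaluated at $x^{(k)}$. If $\rho=0$ we take $d=0$.

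For the analysis, put $y=e+d$ and $\theta=\rho_+$. Thus $\theta$ measures the shortfall of the columns whose sums are too small. By (2.1), the step becomes

$$Hy=2q\theta,\qquad H=\mathcal D\big(q(e+2\theta)\big)-K=L+\mathcal D\big(q(2\theta-\rho)\big). \tag{2.4}$$

As an illustration, consider balancing $\begin{bmatrix}1&\delta\\ \delta&1\end{bmatrix}$. As $\delta\to0$ the gap vanishes and SK stalls. The map that (2.3) induces on $\xi=x_2/x_1$ instead tends to Heron's rule, $\xi\mapsto(\xi+1/\xi)/2$.

Several ingredients have been used before. Aristodemo and Gemignani [2] also linearise $T$, and take a dominant eigenvector of the Jacobian as the next iterate. Shifting a Newton matrix by the size of the residual is a familiar device, both componentwise [6] and in norm [8]. The use of M-matrices to control Newton iterates is classical [18, §13.3].

## 3. Properties of $H$.

In this section $A$ is scalable, $x>0$, and $\theta$ is any nonzero vector with $\theta\ge\rho_+$. The choice $\theta=\rho_+$ qualifies whenever $\rho\ne0$, because $v^T\rho=0$. As $2\theta-\rho\ge\theta$, the matrix $H$ is an irreducibly diagonally dominant M-matrix. Hence it is positive definite and $H^{-1}>0$.

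The following result describes a single step.

THEOREM 3.1. *The solution $y$ of (2.4) satisfies*

$$\frac{\min w}{w}\le y\le 2e-\frac{w}{\max w} \tag{3.1}$$

*and*

$$\rho(xy)\le2\theta\,(e-1/y). \tag{3.2}$$

*In particular, $xy>0$ and every component of $wy$ lies in $[\min w,\max w]$.*

We prove this after two lemmas. At $x=x^*$ the first reduces to the arithmetic–harmonic mean inequalities used in [10].

LEMMA 3.2. *For every $y>0$,*

$$\text{(a)}\quad Ky\ge y\,v^2/v(xy),\qquad\qquad \text{(b)}\quad K(1/y)\ge v(xy)/y.$$

*Proof.* Let $s=By/r$. Then

$$v(xy)_j=y_j\sum_iB_{ij}/s_i,\qquad (Ky)_j=\sum_iB_{ij}s_i.$$

The Cauchy–Schwarz inequality gives (a). Each row of $\mathcal D(r)^{-1}B$ is a probability vector, so $B(1/y)/r\ge1/s$ by Jensen's inequality. Multiplying by $B^T$ gives (b). □

The second lemma provides the comparison vector on which all our upper bounds rest. We state it in a local form for use in §5.

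LEMMA 3.3. *Let $\bar x>0$, $\bar w=x/\bar x$ and $M>0$. If $v(\bar x)_i=c_i$ and $\bar w_i\le M$, then*

$$\big(H(2e-\bar w/M)\big)_i\ge2q_i\theta_i.$$

*Proof.* Lemma 3.2(b) with $y=1/\bar w$, together with (2.1), gives

$$(K\bar w)_i\ge c_i\bar w_i\ge q_i(1+2\rho_i)\bar w_i.$$

Therefore

$$(H\bar w)_i\le2q_i(\theta_i-\rho_i)\bar w_i\le2q_i(\theta_i-\rho_i)M.$$

The result follows because $(He)_i=q_i(2\theta_i-\rho_i)$. □

*Proof of Theorem 3.1.* Lemma 3.3 with $\bar x=x^*$ gives $H(2e-w/\max w)\ge Hy$. Lemma 3.2(a), applied to $1/w$, gives $K(1/w)\ge q/w$. Hence $H(1/w)\le2q\theta/w$, and so $H(\min w/w)\le Hy$. Multiplying both inequalities by $H^{-1}$ proves (3.1).

Now $y>0$, so Lemma 3.2(a) and (2.4) give

$$e+\rho(xy)=\frac{c}{v(xy)}\le\frac{Ky}{qy}=e+2\theta-\frac{2\theta}{y},$$

which is (3.2). The last assertion follows from (3.1) and the inequality $t(2-t/M)\le M$. □

## 4. Superlinear convergence.

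By (3.2), a column can keep much of its shortfall only if its factor grows substantially. By (3.1), the total growth available to it is at most $\kappa$. These two facts give a global rate.

THEOREM 4.1. *Let $A$ be scalable and $x^{(0)}>0$. The iterates of (2.3) are positive, and both $\kappa(x^{(k)})$ and the vectors $\theta^{(k)}=\rho(x^{(k)})_+$ are nonincreasing. For $k\ge1$,*

$$\theta^{(k)}\le\big[2(1-\kappa^{-1/k})\big]^k\,\theta^{(0)}\le\min\left\{\kappa\,2^{-k},\left(\frac{2\ln\kappa}{k}\right)^k\right\}\theta^{(0)}. \tag{4.1}$$

*In particular, (1.1) holds.*

*Proof.* Positivity and monotonicity follow from Theorem 3.1, since $y\le2e$.

Fix $j$ with $\theta^{(k)}_j>0$, and let $u_0,\dots,u_{k-1}$ be the successive values of $y_j$. By (3.2) they all exceed 1, and

$$\theta^{(k)}_j\le\theta^{(0)}_j\prod_{l<k}2(1-1/u_l).$$

Also $\prod_lu_l=w^{(k)}_j/w^{(0)}_j\le\kappa$. Two applications of the arithmetic–geometric mean inequality give

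$$\prod_{l<k}\Big(1-\frac1{u_l}\Big)\le\Big(1-\frac1k\sum_{l<k}\frac1{u_l}\Big)^k\le(1-\kappa^{-1/k})^k.$$

For the second inequality in (4.1), use $2(1-1/s)\le\min(s/2,2\ln s)$ with $s=\kappa^{1/k}$. Finally, (2.2) gives $\theta^{(0)}\le\kappa e$ and $\mathrm{res}\le2\|\theta\|_\infty$. □

The gap enters when we convert a residual into an error in the scaling factors.

COROLLARY 4.2. *Let $A$ be fully indecomposable, $n\ge2$ and $r=c=e$. For every $x>0$,*

$$1-1/\kappa(x)\le\sqrt2\,\|v-e\|_1/\gamma. \tag{4.2}$$

*Moreover, (2.3) converges quadratically: $\|\theta^{(k+1)}\|_1\le(6/\gamma)\|\theta^{(k)}\|_1^2$ for all $k$.*

*Proof.* Let $z=\min w/w$. Lemma 3.2(b) at $x^*$, with $y=w$, gives $L^*z\le(e-v)z\le(e-v)_+$. The components of $L^*z$ sum to zero, so $\|L^*z\|_2\le\|L^*z\|_1\le\|v-e\|_1$. The smallest nonzero eigenvalue of $L^*=I-P^TP$ is $\gamma$. Hence $\max z-\min z\le\sqrt2\|L^*z\|_2/\gamma$, which proves (4.2).

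Theorem 3.1 gives $\theta^{(k+1)}\le2(1-1/\kappa(x^{(k)}))\theta^{(k)}$. Now apply (4.2) and (2.2). □

For large problems one would solve (2.4) by an inner iteration such as conjugate gradients, as in [14]. A product with $H$ costs one product with $A$ and one with $A^T$. The superlinear bound tolerates a modest componentwise relative residual in the inner solve.

THEOREM 4.3. *Let $A$ be scalable, $x^{(0)}>0$, $k\ge1$ and $0<\mu\le1$. At each of $k$ steps take $\theta=\max(\rho,\mu e)$ in (2.4), and multiply $x$ by any $\tilde y$ with*

$$|H\tilde y-2q\theta|\le\frac{2q\theta}{3k}.$$

*Then the iterates are positive and*

$$\mathrm{res}(x^{(k)})\le\max\left\{4\mu,\ 2\kappa\left(\frac{2\ln(2\kappa)}{k}\right)^k\right\}.$$

*Proof.* Put $\zeta=1/(3k)$ and $\omega=(1+\zeta)/(1-\zeta)$, so that $\omega^k\le2$. Scalar multiples of $x$ are immaterial, so we may use $u=\tilde y/(1-\zeta)$ in place of $\tilde y$. Then $2q\theta\le Hu\le2\omega q\theta$, and hence $y\le u\le\omega y$. Thus $0<u\le2\omega e$, and $\max w$ grows by a factor of at most $\omega$ per step. The proof of (3.2) gives $\rho(xu)\le2\theta(e-1/u)$.

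In particular, each $\theta_j$ grows by a factor of at most $2-1/\omega\le\omega$ per step. If it ever equals $\mu$, it is at most $2\mu$ at the end. Otherwise $\theta_j=\rho_j$ throughout, and the proof of Theorem 4.1 applies with the product of the multipliers bounded by $\omega^k\kappa\le2\kappa$. □

## 5. Doubly exponential convergence.

Corollary 4.2 guarantees rapid convergence only once the residual is smaller than $\gamma$. We now show that no such condition is needed.

THEOREM 5.1. *There is an absolute constant $C$ with the following property. Let $A$ be scalable, $n\ge2$, $x^{(0)}>0$ and $0<\varepsilon\le1/4$. Then the exact iteration (2.3) satisfies $\mathrm{res}(x^{(k)})\le\varepsilon$ whenever*

$$k\ge C\log n\,\big(\log(n\kappa)+\log\log(1/\varepsilon)\big).$$

The proof is completed at the end of the section. We group the columns into clusters according to the strength of their coupling. If all but one of the columns in a cluster have a small shortfall, the shortfall of the whole cluster falls doubly exponentially to the level of its coupling with the outside. Clusters can then be merged, and $O(\log n)$ rounds of merging suffice.

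Multiplying $r$ and $c$ by a common scalar does not change the iterates, so assume $e^Tc=1$. We write $X\lesssim Y$ if $X\le(n\kappa)^{C'}Y$ for an absolute constant $C'$. Put $\eta=c\theta$ and $\tau=\varepsilon/(2n)$. By (2.2), it is enough to reach $\eta\le\tau e$.

By (2.2) and Theorems 3.1 and 4.1, every iterate satisfies

$$\kappa^{-2}K^*\le K\le\kappa^2K^*,\quad \kappa^{-2}c\le q\le\kappa^2c,\quad e/\kappa\le y\le2e,\quad \eta\le\kappa e. \tag{5.1}$$

Restarting Theorem 4.1 at step $k$ gives

$$\eta^{(k+l)}\le\min(1,\kappa2^{-l})\,\eta^{(k)}. \tag{5.2}$$

The *strength* of a path in the graph of $K^*$ is its smallest edge weight. For $i\ne j$, let $b(i,j)$ be the greatest strength of a path from $i$ to $j$, or $\tau$ if that is larger. Put $b(j,j)=\infty$, with $1/\infty=0$. Then

$$b(i,l)\ge\min\{b(i,j),b(j,l)\}. \tag{5.3}$$

For $\lambda\ge\tau$, the relation $b(i,j)>\lambda$ is therefore an equivalence, and we call its classes *$\lambda$-clusters*. Every edge leaving a $\lambda$-cluster has weight at most $\lambda$. Distinct members $i$ and $j$ of a cluster are joined within it by a path of strength $b(i,j)$.

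We need a maximum principle for clusters.

LEMMA 5.2. *Let $L$ be the Laplacian at an iterate or at $x^*$. Let $S$ be a $\lambda$-cluster and $j\in S$. Suppose that $0\le z\le2\kappa e$, $f\ge0$, and $Lz\le f$ on $S\setminus\{j\}$. Then, for $i\in S$,*

$$z_i-z_j\lesssim\frac{\lambda}{b(i,j)}+\sum_{l\in S\setminus\{j\}}\frac{f_l}{\max\{b(i,j),b(l,j)\}}.$$

*Proof.* Let $L_S$ be the Laplacian of the subgraph of $K$ induced on $S$. By (5.1), discarding the edges that leave $S$ gives $(L_Sz)_l\le f_l+2n\kappa^3\lambda$ for $l\in S\setminus\{j\}$.

Delete row and column $j$ from $L_S$ and let $G$ be the inverse of the result. Then

$$z_i-z_j=\sum_{l\in S\setminus\{j\}}G_{il}(L_Sz)_l\qquad(i\in S\setminus\{j\}).$$

Column $l$ of $G$ is the potential of a unit current from $l$ to the grounded vertex $j$, so it is nonnegative and largest at $l$. By symmetry, $0\le G_{il}\le\min(G_{ii},G_{ll})$. The entry $G_{ii}$ is the effective resistance between $i$ and $j$, which is at most the resistance of any path joining them [17, Chap. 2]. Hence $G_{ii}\le n\kappa^2/b(i,j)$, and the result follows. □

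We will apply this lemma to positive parts. For any vector $z$ and any $f_i\ge0$,

$$(Hz)_i\le f_i\quad\Longrightarrow\quad (Lz_+)_i+q_i|\rho_i|(z_+)_i\le f_i. \tag{5.4}$$

Indeed, the off-diagonal entries of $H$ are nonpositive. So $(Hz_+)_i\le(Hz)_i$ if $z_i>0$, and $(Hz_+)_i\le0$ otherwise.

LEMMA 5.3. *Let $t\ge\tau$, let $S$ be a $t$-cluster and let $j\in S$. Suppose that at some step $\eta_i\le b(i,j)$ for all $i\in S$. Then $\eta_i\le t$ for all $i\in S$ after a further $O(\log(n\kappa)+\log\log(1/\varepsilon))$ steps.*

*Proof.* Count steps from the one in the hypothesis, which remains true by (5.2). Write $b_i=b(i,j)$ and, for $\lambda\ge t$, let $S_\lambda=\{i:b_i>\lambda\}\subseteq S$. Let $\beta_k=\max_{i\in S}\eta^{(k)}_i$. Throughout, we consider only indices $k$ with $\beta_k>t$, and we must bound their number. Define

$$\delta_k=\max\{\eta^{(k)}_i/b_i:\ i\in S,\ \eta_i^{(k)}>t\},\qquad \chi_k=(t/\beta_k)^{1/3}.$$

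Then $\delta_k$ is nonincreasing, $\chi_k$ is nondecreasing, and $\eta^{(k)}_i\le\delta_kb_i+t$ on $S\setminus\{j\}$. Vectors without a superscript refer to step $k$.

*Step 1: a local reference solution.* For each $\lambda\ge t$ there is a vector $h$, independent of $k$, such that

$$e\le h\le\kappa e,\qquad h_j=1,\qquad h=\kappa\ \text{ outside }S_\lambda,\qquad v(x^*h)=c\ \text{ on }S_\lambda\setminus\{j\}.$$

To see this, note that $T$ is continuous and order preserving and fixes both $x^*$ and $\kappa x^*$. It therefore maps the box between them into itself. Hold the prescribed components fixed and apply Brouwer's theorem to the others.

Lemma 3.2(a) at $x^*$ shows that $L^*h\le0$ on $S_\lambda\setminus\{j\}$. Lemma 5.2 then gives

$$h_i-1\lesssim\lambda/b_i\qquad(i\in S_\lambda). \tag{5.5}$$

Put $\bar w=w/h$, $M=\max\bar w$ and $a_k(\lambda)=M/\bar w_j-1\in[0,\kappa]$. Since $\kappa(x^{(k)})\le\kappa$, we have $\bar w_i\le\bar w_j$ outside $S_\lambda$ at every step.

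*Step 2: an upper bound on $w$ relative to $w_j$.* Let

$$p=\frac{2e-\bar w/M}{2-\bar w_j/M},\qquad \hat p=\min(p,e).$$

We claim that $H\hat p\ge0$. If $p_i\ge1$ then $(H\hat p)_i\ge(He)_i\ge0$. If $p_i<1$ then $\bar w_i>\bar w_j$, so $i\in S_\lambda\setminus\{j\}$. In that case $(H\hat p)_i\ge(Hp)_i\ge0$, by Lemma 3.3 with $\bar x=x^*h$.

It follows from (2.4) and (5.4) that $z=(y-y_j\hat p)_+$ satisfies $Lz\le2q\theta\lesssim\eta$. Also $z_j=0$ and $z\le 2e$. Lemma 5.2 on $S$ yields

$$y_i-y_j\hat p_i\lesssim\delta_k+t/b_i\qquad(i\in S). \tag{5.6}$$

The step multiplies $\bar w_i/\bar w_j$ by $y_i/y_j$. With $a=a_k(\lambda)$, the inequality $\bar w_i(2-\bar w_i/M)\le M$ gives

$$\frac{\bar w_i}{\bar w_j}\,\hat p_i\le\frac{(1+a)^2}{1+2a}=1+\Phi(a),\qquad\text{where }\ \Phi(a)=\frac{a^2}{1+2a}.$$

Only indices in $S_\lambda$ can make $a_{k+1}(\lambda)$ positive. Hence (5.6) and (5.1) give

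$$a_{k+1}(\lambda)\le\Phi(a_k(\lambda))+N_0(\delta_k+t/\lambda),$$

where $N_0\ge1$ is a fixed power of $n\kappa$.

Define $\alpha_0=\kappa$ and $\alpha_{k+1}=\Phi(\alpha_k)+N_0\delta_k$. Since $0\le\Phi'\le1/2$, induction shows that

$$a_k(\lambda)\le\alpha_k+2N_0t/\lambda\qquad\text{for every }\lambda\ge t.$$

For $i\in S\setminus\{j\}$ choose $\lambda=\sqrt{tb_i}$, so that $i\in S_\lambda$. As $w_i/w_j\le h_i(1+a_k(\lambda))$, we conclude from (5.5) that

$$w_i/w_j-1\lesssim\alpha_k+\sqrt{t/b_i}\qquad(i\in S). \tag{5.7}$$

*Step 3: an upper bound on $y_j$.* Now take $\lambda=\beta_k\chi_k$. Then $t<\lambda<\beta_k$ and $\sqrt{t/\lambda}=\chi_k$. Let

$$M'=\max_{i\in S_\lambda}w_i,\qquad z=(y-2e+w/M')_+,$$

so that $0\le z\le\kappa e$. Lemma 3.3 with $\bar x=x^*$, together with (5.4), shows that

$$Lz+q|\rho|z\le0\quad\text{on }S_\lambda.$$

Sum this over $S_\lambda$. The contributions of edges inside $S_\lambda$ cancel, leaving

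$$\sum_{i\in S_\lambda}q_i|\rho_i|z_i\lesssim\lambda.$$

Choose $l\in S$ with $\eta_l=\beta_k$. The hypothesis gives $b_l\ge\beta_k>\lambda$, so $l\in S_\lambda$. Since $q_l|\rho_l|\ge\kappa^{-2}\beta_k$, we get $z_l\lesssim\chi_k$. Lemma 5.2 on $S_\lambda$, with base point $l$ and $f=0$, gives $z_j-z_l\lesssim\lambda/b_l\le\chi_k$. Using (5.7), we obtain

$$y_j-1\le z_j+1-w_j/M'\lesssim\alpha_k+\chi_k. \tag{5.8}$$

*Step 4: counting the steps.* Put $s_k=\max(\alpha_k,2N_0\delta_k)$. This sequence is nonincreasing, because $\Phi(a)\le a/2$.

By (3.2), $\eta^{(k+1)}\le2\eta^{(k)}(y-e)_+$. Combine this with (5.6), (5.8) and $\hat p\le e$. For some fixed power $N$ of $n\kappa$, with $N\ge\max(2,\kappa,N_0)$, we get

$$\eta^{(k+1)}_i\le\frac N2\,\eta^{(k)}_i\Big(\max(s_k,\chi_k)+\frac t{b_i}\Big)\qquad(i\in S). \tag{5.9}$$

By (5.2), $\eta^{(k)}_i/b_i\le\kappa2^{-k}$ on $S$. Hence $\delta_k\le\kappa2^{-k}$ and $\alpha_k\le(1+2N_0k)\kappa2^{-k}$. After $O(\log N)$ steps, and from then on, we therefore have $Ns_k\le1/2$ and $\eta^{(k)}_i/b_i\le1/N$.

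The term $t/b_i$ now contributes at most $t/2$ to (5.9), and can be absorbed into the left side whenever $\eta_i^{(k+1)}>t$. Thus

$$\delta_{k+1}\le N\max(s_k,\chi_k)\,\delta_k,\qquad \beta_{k+1}\le N\max(s_k,\chi_k)\,\beta_k. \tag{5.10}$$

Since $\Phi(a)\le a^2$, we have $\alpha_{k+2}\le s_k^2+N_0\delta_{k+1}$. With (5.10) this gives

$$s_{k+2}\le Ns_k\max(s_k,\chi_k).$$

As long as $s_k>\chi_k$, then, $Ns_{k+2}\le(Ns_k)^2$. But $\chi_k\ge(\tau/\kappa)^{1/3}$, so we reach $s_k\le\chi_k$ within $O(\log\log(\kappa/\tau))$ steps. This inequality persists by monotonicity.

From that point (5.10) reads $\beta_{k+1}\le Nt^{1/3}\beta_k^{2/3}$, or

$$\frac{\beta_{k+1}}{N^3t}\le\left(\frac{\beta_k}{N^3t}\right)^{2/3}.$$

Another $O(\log\log(\kappa/\tau))$ steps give $\beta_k\le2N^3t$. By (5.2), a final $O(\log N)$ steps give $\beta_k\le t$. The total is $O(\log(n\kappa)+\log\log(1/\varepsilon))$. □

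It remains to merge the clusters. We follow the pattern of Borůvka's spanning tree algorithm [3]. The merging occurs only in the analysis, and the iteration never computes a cluster.

*Proof of Theorem 5.1.* Call a nonempty set $R$ of indices a set of *roots* if

$$\eta_i\le\max_{j\in R}b(i,j)\qquad\text{for all }i.$$

Initially $\{1,\dots,n\}$ is a set of roots. Let a *round* be the number of steps in Lemma 5.3.

Suppose that $R$ is a set of roots with $|R|\ge2$. For $j\in R$ put $t_j=\max_{l\in R\setminus\{j\}}b(j,l)$. The $t_j$-cluster of $j$ contains no other root. For every $i$ in that cluster, the maximum of $b(i,\cdot)$ over $R$ is therefore attained at $j$. So Lemma 5.3 applies to all of these clusters at once. After one round every index $i$ satisfies

$$\eta_i\le\min\{b(i,j),t_j\}, \tag{5.11}$$

where $j$ maximises $b(i,\cdot)$ over $R$.

Draw an arrow from each $j\in R$ to another root $l$ with $b(j,l)=t_j$. Along such an arrow, $t_l\ge t_j$. Following the arrows always leads to a cycle, and the cycles are disjoint and have length at least two. Let $R'$ contain one index from each cycle, so that $|R'|\le|R|/2$. By (5.3), each $j\in R$ has some $j'\in R'$ with $b(j,j')\ge t_j$. Then (5.11) and (5.3) give $\eta_i\le b(i,j')$, so $R'$ is a set of roots.

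After at most $\log n$ rounds a single root $j$ remains. Outside its $\tau$-cluster we have $\eta_i\le b(i,j)=\tau$. One more round, with $t=\tau$, gives the same bound inside the cluster. By (5.2) and (2.2), the residual is at most $2n\tau=\varepsilon$ from then on. □

Even for the error in the scaling factors, the gap now enters only through a double logarithm.

COROLLARY 5.4. *Let $A$ be fully indecomposable, $n\ge2$, $r=c=e$ and $0<\varepsilon\le1/4$. The exact iteration (2.3) reaches $\kappa(x^{(k)})\le1+\varepsilon$ within*

$$O\big(\log n\,(\log(n\kappa)+\log\log(1/(\gamma\varepsilon)))\big)$$

*steps.*

*Proof.* Apply Theorem 5.1 with tolerance $\gamma\varepsilon/(3n)$, and then (4.2). □

## 6. The initial iterate.

The slowest examples in [14] have widely varying scaling factors, which corresponds to a large $\kappa$ when $x^{(0)}=e$. For balancing, a known preprocessing step bounds $\kappa$ in terms of $n$ alone.

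Let $A$ be fully indecomposable. A row permutation and positive diagonal scalings turn $A$ into a matrix $\hat A$ that has unit diagonal, has no entry larger than 1, and satisfies

$$\max_{i\in U,\ j\notin U}\hat a_{ij}=\max_{i\notin U,\ j\in U}\hat a_{ij} \tag{6.1}$$

for every nonempty proper subset $U$ of the indices. This is the max-balanced Hungarian scaling of Hook, Pestana, Tisseur and Hogg [11]. It is found by solving an assignment problem and then applying the algorithm of Schneider and Schneider [19]. The cost is $O(n^4)$ operations on the logarithms of the nonzero entries.

LEMMA 6.1. *Let $A$ be fully indecomposable and $r=c=e$. If $x^{(0)}$ is the column scaling that produces $\hat A$, then $\kappa\le n^{2n}$.*

*Proof.* We may assume that $A=\hat A$ and $x^{(0)}=e$. Sort the components of $x^*$, and suppose that two consecutive ones have ratio $g>1$. Let $U$ be the set of indices above this jump, and let $\nu\in(0,1]$ be the common value in (6.1).

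Recall that $P_{ij}=a_{ij}x^*_j/(Ax^*)_i$. For $i\in U$ and $j\notin U$, the unit diagonal gives $P_{ij}\le\nu/g$. These entries sum to at most $n^2\nu/(4g)$. As $P$ is doubly stochastic, the entries with $i\notin U$ and $j\in U$ have the same sum.

Some row $i\notin U$ of $A$ has the entry $\nu$ in a column of $U$. That row alone contributes at least $\nu g/(\nu g+n)\ge\nu g/(g+n)$ to the second sum. Hence $4g^2\le n^2(g+n)$, which forces $g\le n^2$. There are at most $n-1$ jumps. □

A square matrix has *support* if some permutation of its rows has a positive diagonal. This is exactly the condition under which it can be balanced to arbitrary accuracy [15, 20].

THEOREM 6.2. *Let $A\ge0$ be an $n\times n$ matrix with support, $n\ge2$, and let $0<\varepsilon\le1/4$. Positive diagonal matrices $D_1$ and $D_2$ such that all row and column sums of $D_1AD_2$ are within $\varepsilon$ of 1 can be found with*

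$$O\big(n^4\log^2n+n^3\log n\,\log\log(1/\varepsilon)\big)$$

*exact arithmetic operations and comparisons on real numbers, together with at most $n^2$ logarithms and $n$ exponentials.*

*Proof.* In $O(n^3)$ operations, find a positive diagonal and the strong components of the resulting directed graph. This permutes $A$ to block upper triangular form with fully indecomposable diagonal blocks.

Blocks of order one are balanced directly. On the others, start from the vector in Lemma 6.1 and run (2.3) to tolerance $\varepsilon/(2n)$. By Theorem 5.1 this takes $O(n\log^2n+\log n\log\log(1/\varepsilon))$ steps. With Gaussian elimination, one step on all the blocks costs $O(n^3)$ operations. The row and column sums of the diagonal blocks are now within $\varepsilon/2$ of 1.

Let $\Sigma$ be the sum of the scaled entries outside these blocks, and let $\xi=\varepsilon/(2+2\Sigma)$. Multiply the columns of block $l$ by $\xi^l$ and its rows by $\xi^{-l}$. The diagonal blocks are unchanged, and the remaining entries sum to at most $\xi\Sigma\le\varepsilon/2$. □

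The order $\log\log(1/\varepsilon)$ cannot be improved by a method that applies only rational operations to the entries. For $A=\begin{bmatrix}2&1\\1&1\end{bmatrix}$ we have $x_2^*/x_1^*=\sqrt2$. After $k$ such operations, all numerators and denominators are at most $4^{2^k}$ in modulus. A fraction with denominator $Q$ differs from $\sqrt2$ by at least $1/(4Q^2)$. By (4.2), a residual of $\varepsilon$ therefore requires $k=\Omega(\log\log(1/\varepsilon))$.

## 7. Conclusions.

Taking the absolute value of one diagonal term gives a Newton method for scalable matrices that preserves positivity without safeguards and converges superlinearly from every positive start. With exact solves, the number of steps needed to reach a residual of $\varepsilon$ is bounded in terms of $\log n$, $\log\kappa$ and $\log\log(1/\varepsilon)$ alone.

Our results assume exact arithmetic, and Theorem 6.2 counts operations on real numbers rather than bits. Theorem 4.3 extends the superlinear bound to inexact inner iterations, but we have not extended Theorem 5.1 in this way. We have not carried out numerical experiments, so a practical comparison with the algorithm of [14] remains to be made.

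## Appendix. The Algorithm.

The following is a direct MATLAB transcription of (2.3).

```
function x = bshift(A,r,c,x,tol)
% Column factors for a scalable matrix A, from a positive guess x.
% The row factors are r./(A*x).
while true
    B = (r./(A*x)).*A.*x';
    v = sum(B,1)';
    if norm(v-c,1) <= tol*sum(c), return, end
    g = v.*(c-v)./c;                    % g = q.*rho
    H = diag(v+abs(g)) - B'*(B./r);
    x = x.*(H\(g+abs(g)));
end
```
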